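\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{as}{Assumption}[section]
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}

\title{Distribution-Free Specification Tests\\ for Dynamic Models of Entropy $o(\sqrt n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability integral transforms of a correct dynamic model are iid uniform however the series behaves. The usual limit theory for their joint empirical process loses this generality once a parameter is unknown. We show that it can be kept. We assume only that the true conditional densities are approximated, in cumulative Hellinger distance and at a known rate, by one of $\exp(o(\sqrt n))$ given candidates. We construct a randomized correction of the empirical process of a fixed number of consecutive transforms whose null limit is the one for a known parameter. Stationarity, identification, differentiability and a model for the covariates are not required. Under root-$n$ alternatives whose direction is bounded, and orthogonal to the model on every initial segment of the sample, the corrected process has the same drift as the infeasible process that uses the true parameter. The order $\sqrt n$ is sharp: for every $c>0$ there is a Gaussian regression with $\exp(c\sqrt n)$ candidates in which no statistic has both properties.
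\end{abstract}

\section{INTRODUCTION}

Consider real observations $Y_1,\ldots,Y_n$ and increasing information sets $\Omega_1\subset\cdots\subset\Omega_{n+1}$, with $Y_t$ measurable with respect to $\Omega_{t+1}$. Besides past observations, $\Omega_t$ may contain covariates that react to the past in an unspecified way. A dynamic model is a family of conditional densities $f_t(\cdot\mid\Omega_t,\theta)$, $\theta\in\Theta$, with distribution functions $F_t(\cdot\mid\Omega_t,\theta)$. The hypothesis of interest is

\medskip
$H_0$: for some $\theta_0\in\Theta$ and all $t$, the density of $Y_t$ given $\Omega_t$ is $f_t(\cdot\mid\Omega_t,\theta_0)$.
\medskip

Under $H_0$ the generalized residuals $U_t=F_t(Y_t\mid\Omega_t,\theta_0)$ are iid uniform (Rosenblatt, 1952; Diebold et al., 1998). Kheifets (2015) checks uniformity and independence together by means of
\begin{equation}\label{V}
V_{pn}(r)=\frac1{\sqrt{n-p+1}}\sum_{t=p}^n\Big[\prod_{j=1}^pI(U_{t-j+1}\le r_j)-r_1\cdots r_p\Big],\qquad r\in[0,1]^p .
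\end{equation}
This process has a Gaussian limit $V_{p\infty}$ that is the same for all models, stationary or not.

Estimation of $\theta_0$ changes the picture in two ways. First, the limit comes to depend on the model (Durbin, 1973). Kheifets therefore uses a parametric bootstrap, and leaves open the construction of a distribution-free transform of (\ref{V}). Second, the theory now restricts the dynamics: certain averages must converge to constants, and the estimator must be asymptotically linear. These restrictions matter. At a unit root the residual empirical process can have a non-Gaussian limit (Ling, 1998; Lee and Wei, 1999). The bootstrap fails to reproduce the law of the estimator there (Basawa et al., 1991), as it does on the boundary of $\Theta$ (Andrews, 2000). With unmodeled feedback to the covariates, the null process cannot be simulated at all.

We show that both problems can be removed under a condition on the size of the model alone. Suppose that one of $\exp(o(\sqrt n))$ given parameter values approximates the true densities (Assumption~\ref{as1}). For fixed $p$ we construct a randomized process $\tilde V_{pn}$ that converges to $V_{p\infty}$ under $H_0$ (Theorem~\ref{null}). Unit roots, trends, unidentified or boundary parameters and feedback are allowed, and the user need not know which of them is present.

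Such a null limit would be worthless without power, since a random number generator also delivers it. Theorem~\ref{power} shows that $\tilde V_{pn}$ has the same drift as the infeasible $V_{pn}$ under root-$n$ alternatives with a bounded direction that is orthogonal to the model, in the sense of Assumption~\ref{as2}. In regular models these include the bounded directions uncorrelated with the score. Theorem~\ref{sharp} shows that no statistic has both properties in general if $o(\sqrt n)$ is replaced by $c\sqrt n$.

Several other ways of handling the estimation effect are known. The transform of Khmaladze (1981) is applied by Bai (2003) to the marginal process, $p=1$, and by Delgado and Stute (2008) to a bivariate process for iid data. The kernel test of Hong and Li (2005) is free of the effect, at the price of a slower local rate. Sample splitting restores the known-parameter limit in stationary models for suitable estimators (Davis and Fernandes, 2025; Tao et al., 2026). Maximized Monte Carlo tests (Dufour, 2006) and approximate co-sufficient sampling (Barber and Janson, 2022; Bhaduri et al., 2025) accept any statistic. They simulate whole data sets, however, and so need a model for covariates subject to feedback. We know of no earlier distribution-free version of (\ref{V}) with root-$n$ power under an entropy condition alone.

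The construction draws on known ideas. Its aim is the orthogonality of Neyman (1959), imposed over a whole function class as in the balancing method of Hirshberg and Wager (2021). The closest precedent is Deshpande et al.\ (2018), who debias least squares on adaptively collected data with predictable weights. Lin et al.\ (2023) and Shen et al.\ (2026) treat finite-dimensional targets under conditions on how such data are collected. Our weights come from a potential argument of the kind used in sequential prediction (Cesa-Bianchi and Lugosi, 2006). Restoring a null law by added noise goes back to Durbin (1961). The main new step is a deterministic inequality, Lemma~\ref{path}, which controls both the estimation effect over a nonlinear family and the covariance matrix of the corrected process.

Section~2 defines the tests and Section~3 states their asymptotic properties. Section~4 verifies the assumptions in specific models, and Section~5 concludes. All proofs are in the Appendices.

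\section{THE NEW TESTS}

We write $f_t^\theta$ for $f_t(\cdot\mid\Omega_t,\theta)$, and $f_t^0$, $F_t^0$ for the density and distribution function at $\theta_0$. Unmarked integrals are with respect to $y$. The Hellinger distance is given by $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, so that $h^2\le2$ and $\|f-f'\|_1\le2h(f,f')$. Put $h_t(\theta)=h(f_t^\theta,f_t^0)$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$. For a symmetric matrix $X$, $X_+$ is obtained by setting its negative eigenvalues to zero, and $\preceq$ is the semidefinite order. The standard normal density and distribution function are $\varphi$ and $\Phi$.

We first write (\ref{V}) as a martingale. For $r,u\in[0,1]^p$ let
\[
a(r;u)=\sum_{j=1}^pr_1\cdots r_{j-1}\{I(u_1\le r_j)-r_j\}\prod_{i=j+1}^pI(u_{i-j+1}\le r_i).
\]
Then $|a|\le p$ and $\int_0^1a(r;u)\,du_1=0$. Residuals dated $t\le0$ are set to $1$. Telescoping the product in (\ref{V}) and shifting time in each term gives, uniformly in $r$,
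\begin{equation}\label{mart}
V_{pn}(r)=\frac1{\sqrt n}\sum_{t=1}^na(r;U_t,\ldots,U_{t-p+1})+O(n^{-1/2}).
\end{equation}
Thus $V_{p\infty}$ is the centered Gaussian process with covariance $\Sigma(r,s)=\int a(r;u)a(s;u)\,du$. Its paths are continuous, because the variance of an increment is $O(|r-s|)$.

If a summand of (\ref{mart}) is centered under an estimate $\hat\theta$, it acquires a bias equal to its integral against $f_t^0-f_t^{\hat\theta}$. The classical remedy regresses the summands on the scores. The regression coefficient depends on the future, so the martingale property is lost unless the coefficient settles down. We instead modify each summand before $Y_t$ is seen, so that the accumulated bias stays small for all plausible parameter values at once.

The inputs are a finite set $\Theta_n\subset\Theta$, a number $\ell\ge\log|\Theta_n|$ and an integer $J$. Put
\[
\cR=\{1/J,2/J,\ldots,1\}^p,\qquad N=J^p,\qquad M=N^3,\qquad \eta=M\ell/\sqrt n .
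\]
Vectors in $\R^N$ are indexed by $r\in\cR$, and $\Sigma$ also denotes the matrix $(\Sigma(r,s))_{r,s\in\cR}$. Start from $m_0(\theta)=0\in\R^N$, $D_0(\theta)=0$ and $X_0=0\in\R^{N\times N}$, and carry out Steps 1--3 for $t=1,\ldots,n$.

\medskip\noindent\textsc{Step 1} (forecast). Let $\varpi_t$ be the distribution on $\Theta_n$ proportional to $\prod_{s<t}f_s^\theta(Y_s)$, or the uniform one if all these products vanish. Set
\[
\bar f_t=\Big(1-\frac1n\Big)\sum_\theta\varpi_t(\theta)f_t^\theta+\frac1n\varphi .
\]
Let $\bar F_t$ be its distribution function and $\bar U_t=\bar F_t(Y_t)$. Let $a_t(y)\in\R^N$ have coordinates $a(r;\bar F_t(y),\bar U_{t-1},\ldots,\bar U_{t-p+1})$.

\medskip\noindent\textsc{Step 2} (plausible values). Put $d_t(\theta)=h^2(f_t^\theta,\bar f_t)$, $D_t=D_{t-1}+d_t$ and
\[
\cC_t=\{\theta\in\Theta_n:D_t(\theta)\le2\ell\}.
\]
For each $r\in\cR$ and each sign, let $\pi_t^{r,\pm}$ be the distribution on $\cC_t$ proportional to
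\[
w_{t-1}^{r,\pm}(\theta)=\exp\{\pm\eta\,m_{t-1}^r(\theta)-D_{t-1}(\theta)\}.
\]
Let $v_t(y)\in\R^N$ have coordinates $\sum_\theta\{\pi_t^{r,+}(\theta)-\pi_t^{r,-}(\theta)\}f_t^\theta(y)/\bar f_t(y)$.

\medskip\noindent\textsc{Step 3} (correction). With $\Lambda_t=I_N+2M^2(X_{t-1})_+$, define the functions of $y$
\begin{equation}\label{b}
c_t=\tfrac12M\sqrt n\,\Lambda_t^{-1}v_t,\qquad \kappa_t=\min(1,M/|c_t|),\qquad b_t=\kappa_t(a_t-c_t).
\end{equation}
If $\cC_t$ is empty, put $b_t=0$. Update
\[
m_t(\theta)=m_{t-1}(\theta)+\int b_t(f_t^\theta-\bar f_t),\qquad X_t=X_{t-1}+\frac1n\int(b_tb_t'-a_ta_t')\bar f_t .
\]

\medskip\noindent\textsc{Step 4} (completion). Let $\hat\theta$ minimize $D_n$ over $\Theta_n$. Let $B_n$ be the average over $t$ of the covariance matrices of $b_t$ under $\bar f_t$. Draw a standard normal $Z\in\R^N$ independently of the data and compute
\begin{equation}\label{T}
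T_n=\frac1{\sqrt n}\sum_{t=1}^n\Big\{b_t(Y_t)-\int b_tf_t^{\hat\theta}\Big\}+(\Sigma-B_n)_+^{1/2}Z .
\end{equation}
Let $\tilde V_{pn}(r)$ be the coordinate of $T_n$ at the grid point nearest to $r$, with any fixed rule for ties.

\medskip\noindent\textsc{Step 5} (test). Let $\Gamma$ be the Kolmogorov--Smirnov functional $\sup|V|$ or the Cram\'er--von Mises functional $\int V^2dr$. Reject $H_0$ if $\Gamma(\tilde V_{pn})$ exceeds the $1-\alpha$ quantile of $\Gamma(V_{p\infty})$.

\medskip
The distributions $\pi_t^{r,\pm}$ favor the plausible values under which coordinate $r$ has accumulated the largest and the smallest bias, and $c_t$ acts to close the gap between them. The factor $\kappa_t$ bounds the summands. The matrix $\Lambda_t$ keeps the total covariance essentially below $\Sigma$, so that Step 4 can supply the remainder. Each function $b_t$ is determined by $\Omega_t$.

The lag-$j$ processes of Kheifets (2015), $j<p$, are obtained from $V_{pn}$, up to negligible terms, by setting all but two coordinates of $r$ to one. The same operation on $\tilde V_{pn}$ yields corrected versions of his generalized autocorrelations and Ljung--Box statistics. Vector observations can be stacked into one scalar sequence, as in his Section~5.

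\section{ASYMPTOTIC PROPERTIES}

The order $p$ is fixed. The model, $\theta_0$ and the mechanism generating the covariates may all change with $n$. The conclusions are therefore uniform over any class in which every sequence satisfies the assumptions. We write $P$ for the probability under $H_0$ and $\Rightarrow$ for weak convergence in the supremum norm on $[0,1]^p$.

\begin{as}\label{as1}
There are known nonrandom finite sets $\Theta_n\subset\Theta$ and known numbers $\ell=\ell_n\ge\log|\Theta_n|$ and $\delta=\delta_n\to0$ such that
\begin{itemize}
\item[(a)] $1/\delta\le\ell\le\delta\sqrt n$;
\item[(b)] $\sum_{t=1}^nh_t^2(\theta^*)=O_p(\delta)$ under $P$, for some nonrandom $\theta^*\in\Theta_n$, which need not be known.
\end{itemize}
\end{as}

Since $\ell$ and $\delta$ can be enlarged, (a) amounts to $\log|\Theta_n|=o(\sqrt n)$. From now on $J=J_n$ is chosen so that
\begin{equation}\label{tune}
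J\to\infty,\qquad N^{20}\delta\to0 .
\end{equation}

\begin{theorem}\label{null}
Suppose Assumption~\ref{as1} and (\ref{tune}) hold. Then, under $H_0$,
\[
\tilde V_{pn}\Rightarrow V_{p\infty}.
\]
\end{theorem}

Both limit laws in Step 5 are continuous, so the rejection probability tends to $\alpha$. One table of critical values for each $p$ serves all these models.

We turn to local power. Let $g_t(y)$ be determined by $\Omega_t$, with $\int g_tf_t^0=0$ and $|g_t|\le G$ for a constant $G$. Consider

\medskip
$H_{1n}$: the data have the law $Q$ given by $dQ/dP=\prod_{t=1}^n\{1+g_t(Y_t)/\sqrt n\}$.
\medskip

\noindent Under $Q$ the conditional density of $Y_t$ is $q_t=f_t^0(1+g_t/\sqrt n)$, and the covariates react to the past as they do under $P$. This includes the mixture alternatives of Kheifets (2015) when the density ratio is bounded. The drift of the infeasible process is
\[
k_n(r)=\frac1n\sum_{t=1}^n\int a\big(r;F_t^0(y),U_{t-1},\ldots,U_{t-p+1}\big)g_t(y)f_t^0(y)\,dy .
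\]
A valid test cannot respond to a direction that merely changes $\theta$, so some orthogonality is needed. Put $\xi_t(\theta)=\int g_t(f_t^\theta-f_t^0)=\int g_tf_t^\theta$.

\begin{as}\label{as2}
There are a constant $C$ and random variables $\zeta_t(\theta)$ with $|\xi_t(\theta)-\zeta_t(\theta)|\le Ch_t^2(\theta)$ for $t\le n$ and $\theta\in\Theta_n$, such that under $P$
\[
z_n:=\max\Big\{\Big|\sum_{s\le t}\zeta_s(\theta)\Big|:\ t\le n,\ \theta\in\Theta_n,\ \sum_{s\le t}h_s^2(\theta)\le8\ell\Big\}=O_p(\sqrt n/\ell^2).
\]
\end{as}

The choice $\zeta=0$ covers directions that are orthogonal to the model, to first order, in each period. The choice $\zeta=\xi$ covers directions that are orthogonal only on average. In the latter case the Cauchy--Schwarz inequality gives $z_n=O(\sqrt{n\ell})$ for every $g$. When $\ell$ is logarithmic, the assumption thus asks only for a logarithmic gain over the trivial bound.

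\begin{theorem}\label{power}
Suppose Assumptions~\ref{as1} and \ref{as2} and (\ref{tune}) hold. Then, under $H_{1n}$,
\[
\tilde V_{pn}-k_n\Rightarrow V_{p\infty}\qquad\text{and}\qquad V_{pn}-k_n\Rightarrow V_{p\infty}.
\]
In particular, if $k_n$ converges uniformly in probability to a nonrandom function, the test of Step 5 has the same limiting power as the test based on the true $\theta_0$.
\end{theorem}

Distant alternatives can be covered at no cost. Let $V_{pn}(r,\theta)$ be (\ref{V}) computed at $\theta$, and reject also when $\inf_\theta\sup_r|V_{pn}(r,\theta)|>\log n$. This infimum is $O_p(1)$ under $H_0$ and $H_{1n}$, so the limiting size and local power are unchanged. The enlarged test is consistent whenever the empirical distribution of $p$ consecutive residuals stays away from the uniform one, uniformly in $\theta$.

The bound on the entropy cannot be relaxed, whatever procedure is used.

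\begin{theorem}\label{sharp}
Let $c>0$. There is a Gaussian linear regression with two predetermined regressors, depending on $n$, with the following properties.
\begin{itemize}
\item[(a)] For large $n$ there is a set $\Theta_n$ with $\log|\Theta_n|\le c\sqrt n$ such that every $\theta_0$ has a $\theta^*\in\Theta_n$ with $\sum_th_t^2(\theta^*)\le n^{-2}$.
\item[(b)] At $\theta_0=0$ there is a bounded direction $g$ satisfying Assumption~\ref{as2} with $\zeta=0$.
\item[(c)] No sequence of statistics $\tilde V_{pn}$, randomized or not, satisfies both $\tilde V_{pn}\Rightarrow V_{p\infty}$ under every sequence of null parameters and $\tilde V_{pn}-k_n\Rightarrow V_{p\infty}$ under $H_{1n}$ for this $g$.
\end{itemize}
\end{theorem}

Assumption~\ref{as2} refers to every initial segment of the sample. The next result explains why. A break in a coefficient can be orthogonal to the model over the full sample and still escape every test whose null rejection probability is unaffected by feedback.

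\begin{prop}\label{break}
Let $Y_t=\theta x_t+\varepsilon_t$ with $|\theta|\le1$, standard normal $\varepsilon_t$, and $x_t\in\{0,1\}$ a function of the past. Suppose that a test based on $(x_t,Y_t)_{t\le n}$ has rejection probability tending to $\alpha$ along every sequence of values $\theta$ and rules for $x_t$. Fix $u\in\R$. Then its power also tends to $\alpha$ when $x_t\equiv1$ and the coefficient is $u/\sqrt n$ for $t\le n/2$ and $-u/\sqrt n$ afterwards.
\end{prop}

\section{APPLICATION TO SPECIFIC MODELS}

For a finite-dimensional parameter, a very weak form of continuity is enough.

\begin{prop}\label{param}
Let $\Theta\subset\R^L$ with $L$ fixed. Let $\gamma\in(0,1]$ and $\lambda_n$ be known, with $\log n\le\lambda_n=o(\sqrt n)$. Suppose that $|\theta_0|\le e^{\lambda_n}$ and that, with probability tending to one,
\[
h_t(\theta)\le e^{\lambda_n}|\theta-\theta_0|^\gamma\quad\text{for all }t\le n\text{ and }\theta\in\Theta\text{ with }|\theta-\theta_0|\le1 .
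\]
Then Assumption~\ref{as1} holds with $\ell=O(\lambda_n)$.
\end{prop}

Take $Y_t=\mu_t(\theta)+\sigma_t(\theta)\varepsilon_t$, with a given innovation density that has finite Fisher information for location and scale. Then
\[
h_t(\theta)\le C\Big\{\frac{|\mu_t(\theta)-\mu_t(\theta_0)|}{\sigma_t(\theta_0)}+\Big|\log\frac{\sigma_t(\theta)}{\sigma_t(\theta_0)}\Big|\Big\}.
\]
So $\lambda_n=\log^2n$ works whenever $|\theta_0|$, $1/\sigma_t$ and the Lipschitz constants of $\mu_t$ and $\log\sigma_t$ are bounded in probability by a power of $n$, uniformly in $t\le n$.

This covers linear regressions on arbitrary predetermined regressors of polynomial growth. It also covers ARMA--GARCH models started from fixed values, provided that $\max_t|Y_t|$ grows polynomially. Here $\Theta$ is a compact convex set on which the moving average and variance recursions are invertible and the variance intercept is positive. Autoregressive roots may lie on or near the unit circle, roots may cancel, and ARCH coefficients may vanish.

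The next result gives three classes of alternatives to which Theorem~\ref{power} applies.

\begin{prop}\label{orth}
Assumption~\ref{as2} holds in each of the following cases. In (b) and (c) the null process and $g_t$ do not depend on $n$, and $\ell=n^{o(1)}$.
\begin{itemize}
\item[(a)] $Y_t=\mu_t(\theta)+\varepsilon_t$ with standard normal errors and arbitrary $\mu_t$, and $g_t(y)=\omega_t\psi(y-\mu_t(\theta_0))$. Here $\omega_t$ is bounded and $\Omega_t$-measurable, and $\psi$ is a bounded function with $E\psi(\varepsilon_t)=E\varepsilon_t\psi(\varepsilon_t)=0$.
\item[(b)] $\Theta\subset\R^L$, and there are vector functions $\dot f_s$ and constants $c,C>0$ and $\epsilon\in(0,1/2)$ such that almost surely, for all large $t$ and all $\theta$,
\begin{gather*}
\sum_{s\le t}h_s^2(\theta)\ge ct|\theta-\theta_0|^2,\qquad \Big|\sum_{s\le t}\int g_s\dot f_s\Big|\le Ct^{1-\epsilon},\\
\sum_{s\le t}\|f_s^\theta-f_s^0-(\theta-\theta_0)'\dot f_s\|_1\le Ct|\theta-\theta_0|^2 .
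\end{gather*}
\item[(c)] $Y_t=\theta Y_{t-1}+\varepsilon_t$ with standard normal errors, $Y_0=\varepsilon_0=0$ and $\theta_0=1$, and $g_t(y)=\omega(\varepsilon_{t-1})\psi(y-Y_{t-1})$. Here $\omega$ and $\psi$ are bounded and have mean zero under $\varphi$.
\end{itemize}
\end{prop}

Case (a) includes omitted heteroskedasticity and skewness, whatever the regressors do and whether or not $\theta$ is identified. Case (b) is the regular one, with $g$ uncorrelated with the score. Case (c) includes omitted serial correlation at a unit root. There $g_t$ need not be orthogonal to the score in any single period, yet the whole drift is retained.

\section{CONCLUSION}

In models of entropy $o(\sqrt n)$ the estimation effect can be removed from the joint empirical process of generalized residuals, with no further condition on the dynamics. Local power in bounded orthogonal directions is preserved. At entropy of order $\sqrt n$ this is impossible in general. The results are asymptotic, and the construction is designed for generality. It is randomized, its grid grows slowly, and its cost is proportional to $|\Theta_n|$. We make no claim about its accuracy in small samples. Faster versions for smooth models would be of practical interest.

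\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. \emph{Econometrica} 68, 399--405.

Bai, J. (2003). Testing parametric conditional distributions of dynamic models. \emph{Rev. Econ. Statist.} 85, 531--549.

Barber, R. F. and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.

Basawa, I. V., A. K. Mallik, W. P. McCormick, J. H. Reeves and R. L. Taylor (1991). Bootstrapping unstable first-order autoregressive processes. \emph{Ann. Statist.} 19, 1098--1101.

Bhaduri, R., A. Bhattacharyya, R. F. Barber and L. Janson (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

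Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

Davis, R. A. and L. Fernandes (2025). Sample splitting and assessing goodness-of-fit of time series. \emph{Biometrika} 112.

Delgado, M. A. and W. Stute (2008). Distribution-free specification tests of conditional models. \emph{J. Econometrics} 143, 37--55.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. \emph{Proc. 35th International Conference on Machine Learning}.

Diebold, F. X., T. A. Gunther and A. S. Tay (1998). Evaluating density forecasts with applications to financial risk management. \emph{Internat. Econom. Rev.} 39, 863--883.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133, 443--477.

Durbin, J. (1961). Some methods of constructing exact tests. \emph{Biometrika} 48, 41--55.

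Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.} 1, 279--290.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Hong, Y. and H. Li (2005). Nonparametric specification testing for continuous-time models with applications to term structure of interest rates. \emph{Rev. Financ. Stud.} 18, 37--84.

Kheifets, I. (2015). Specification tests for nonlinear dynamic models. \emph{Econom. J.} 18, 67--94. arXiv:1410.3533.

Khmaladze, E. V. (1981). Martingale approach in the theory of goodness-of-fit tests. \emph{Theory Probab. Appl.} 26, 240--257.

Lee, S. and C.-Z. Wei (1999). On residual empirical processes of stochastic regression models with applications to time series. \emph{Ann. Statist.} 27, 237--261.

Lin, L., K. Khamaru and M. J. Wainwright (2023). Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

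Ling, S. (1998). Weak convergence of the sequential empirical processes of residuals in nonstationary autoregressive models. \emph{Ann. Statist.} 26, 741--754.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 470--472.

Schalkwijk, J. P. M. and T. Kailath (1966). A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans. Inform. Theory} 12, 172--182.

Shen, Z., H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Tao, Y., F. Jiang and X. Shao (2026). Generalized spectral testing with sample splitting. arXiv:2605.29315.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.
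\par}

\section*{Appendix A: Two general results}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

Below, $C$ denotes constants that do not depend on $n$. The first lemma involves no probability: it holds for every data sequence. Let $i=(r,\pm)$ range over its $2N$ values, put $\cC_0=\Theta_n$, and define
\[
W_t^i=\sum_{\theta\in\cC_t}w_t^i(\theta),\qquad e_t^i=1-\frac{\sum_{\theta\in\cC_t}w_{t-1}^i(\theta)}{W_{t-1}^i},\qquad \bar d_t^{\,i}=\sum_\theta\pi_t^i(\theta)d_t(\theta).
\]
The sets $\cC_t$ decrease, and $e_t^i\ge0$ is the share of weight discarded at time $t$.

\begin{lem}\label{path}
Suppose that $N\ge p$, $\ell\ge1$, $40M^2\ell\le\sqrt n$, $25M^6\le n$ and $\cC_n\ne\emptyset$. Then for all $\theta,\theta'\in\cC_n$,
\begin{multline}\label{key}
\frac M{\sqrt n}|m_n(\theta)-m_n(\theta')|+M^2\|(X_n)_+\|^2\\
+\frac1n\sum_t\int\kappa_t|c_t|^2\bar f_t+\frac1\ell\sum_{t,i}\Big(e_t^i+\frac{\bar d_t^{\,i}}4\Big)\le(p^2+7)N .
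\end{multline}
Moreover,
\begin{equation}\label{var}
\sum_i\sum_{t<n}\|\pi_{t+1}^i-\pi_t^i\|_1\le CNM^2\ell^{3/2},\qquad \sum_{t<n}\|\Lambda_{t+1}^{-1}-\Lambda_t^{-1}\|\le10M^4 .
\end{equation}
\end{lem}

\begin{proof}
We have $|a_t|\le p\sqrt N\le M$, so $|b_t|\le2M$ and $\|X_t-X_{t-1}\|\le5M^2/n$. We bound the increments of the potential
\[
\Psi_t=\frac1\ell\sum_i\log W_t^i+\tr X_t+M^2\|(X_t)_+\|^2 .
\]

\emph{The weights.} For $i=(r,\pm)$ let $x_t^i(\theta)=\pm\eta\int b_t^r(f_t^\theta-\bar f_t)$. Then
\begin{equation}\label{x}
|x_t^i(\theta)|\le4\eta M\sqrt{d_t(\theta)}\le\sqrt{d_t(\theta)}/10 .
\end{equation}
If $0\le d\le2$ and $|x|\le\sqrt d/10$, then $1-d\le e^{-d}\le1-0.43d$, and so
\[
e^{x-d}\le e^{-d}(1+x+x^2)\le1-0.43d+x+|x|d+x^2\le1+x-d/4 .
\]
By definition,
\[
W_t^i=W_{t-1}^i(1-e_t^i)\sum_\theta\pi_t^i(\theta)\exp\{x_t^i(\theta)-d_t(\theta)\}.
\]
Also $\sum_i\sum_\theta\pi_t^i(\theta)x_t^i(\theta)=\eta\int v_t'b_t\bar f_t$, and $\eta v_t/\ell=2\Lambda_tc_t/n$ by (\ref{b}). Using $\log(1+u)\le u$, we get
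\begin{equation}\label{inc1}
\frac1\ell\sum_i\log\frac{W_t^i}{W_{t-1}^i}\le\frac2n\int c_t'\Lambda_tb_t\,\bar f_t-\frac1\ell\sum_i\Big(e_t^i+\frac{\bar d_t^{\,i}}4\Big).
\end{equation}

\emph{The covariance.} The number $\|X_+\|$ is the distance from $X$ to the negative semidefinite cone, and $X-X_+$ lies in this cone. Hence $\|(X+H)_+\|\le\|X_++H\|$ for symmetric $H$. Take $X=X_{t-1}$ and $H=X_t-X_{t-1}$, and write $|u|_\Lambda^2=u'\Lambda u$. The last two terms of $\Psi$ then increase by at most
\begin{equation}\label{inc2}
\tr(\Lambda_tH)+M^2\|H\|^2\le\frac1n\int\big(|b_t|_{\Lambda_t}^2-|a_t|_{\Lambda_t}^2\big)\bar f_t+\frac{25M^6}{n^2}.
\end{equation}

\emph{The sum.} Drop the subscript $t$. Since $b+c=\kappa a+(1-\kappa)c$, convexity and $\Lambda\succeq I_N$ give, pointwise in $y$,
\begin{align*}
2c'\Lambda b+|b|_\Lambda^2-|a|_\Lambda^2&=|b+c|_\Lambda^2-|c|_\Lambda^2-|a|_\Lambda^2\\
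&\le-(1-\kappa)|a|_\Lambda^2-\kappa|c|_\Lambda^2\le-\kappa|c|^2 .
\end{align*}
Add (\ref{inc1}) and (\ref{inc2}) and sum over $t$. As $\Psi_0\le2N$,
\[
\Psi_n+\frac1n\sum_t\int\kappa_t|c_t|^2\bar f_t+\frac1\ell\sum_{t,i}\Big(e_t^i+\frac{\bar d_t^{\,i}}4\Big)\le2N+1 .
\]
To bound $\Psi_n$ from below, note that $\tr X_n\ge-p^2N$. Keeping one term in each sum of weights gives
\[
\log W_n^{r,+}+\log W_n^{r,-}\ge\eta|m_n^r(\theta)-m_n^r(\theta')|-4\ell .
\]
Since $\eta/\ell=M/\sqrt n$, this proves (\ref{key}).

\emph{The variations.} To pass from $\pi_t^i$ to $\pi_{t+1}^i$ we multiply by $\exp(x_t^i-d_t)$, normalize, and condition on $\cC_{t+1}$. By (\ref{x}),
\begin{align*}
\|\pi_{t+1}^i-\pi_t^i\|_1&\le2\sum_\theta\pi_t^i(\theta)\big|e^{x_t^i(\theta)-d_t(\theta)}-1\big|+2e_{t+1}^i\\
&\le C\big\{\eta M(\bar d_t^{\,i})^{1/2}+\bar d_t^{\,i}+e_{t+1}^i\big\}.
\end{align*}
By (\ref{key}), $\sum_{t,i}(\bar d_t^{\,i}+e_t^i)\le CN\ell$, and hence $\sum_{t,i}(\bar d_t^{\,i})^{1/2}\le CN\sqrt{n\ell}$. This gives the first bound in (\ref{var}). The map $X\mapsto X_+$ is the projection on a convex set, so it is $1$-Lipschitz. Since $\Lambda_t\succeq I_N$,
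\[
\|\Lambda_{t+1}^{-1}-\Lambda_t^{-1}\|\le\|\Lambda_{t+1}-\Lambda_t\|\le10M^4/n .\qedhere
\]
\end{proof}

The second lemma is a standard use of Lindeberg's method for martingales; compare Bolthausen (1982). We need a bound that is free of the dimension.

\begin{lem}\label{clt}
Let $\Delta_t\in\R^N$ be $\Omega_{t+1}$-measurable, with $E(\Delta_t\mid\Omega_t)=0$ and $|\Delta_t|\le\beta$. Put $R_t=E(\Delta_t\Delta_t'\mid\Omega_t)$ and $R=\sum_tR_t$. Suppose that $R\preceq\Xi-\epsilon I_N$ for a nonrandom matrix $\Xi$ and some $\epsilon>0$. If $Z$ is an independent standard normal vector, then for every $1$-Lipschitz function $\phi$,
\[
\Big|E\phi\Big(\sum_t\Delta_t+(\Xi-R)^{1/2}Z\Big)-E\phi(\Xi^{1/2}Z)\Big|\le Cn\beta^3/\epsilon,
\]
with an absolute constant $C$.
\end{lem}

\begin{proof}
Let $u(x,A)=E\phi(x+A^{1/2}Z)$. If $A\succeq\epsilon I_N$, then $u(\cdot,A)$ is the convolution of a $1$-Lipschitz function with the normal law of covariance $\epsilon I_N$. Placing two derivatives on the normal density shows that its third derivative in any unit direction is at most $2/\epsilon$ in absolute value.

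Put $S_t=\sum_{s\le t}\Delta_s$ and $\Xi_t=\Xi-\sum_{s\le t}R_s$. The matrix $\Xi_t$ is $\Omega_t$-measurable and $\Xi_t\succeq\epsilon I_N$. We have
\[
u(S_{t-1},\Xi_{t-1})=E\{u(S_{t-1}+R_t^{1/2}Z,\Xi_t)\mid\Omega_t\}.
\]
Given $\Omega_t$, the vectors $\Delta_t$ and $R_t^{1/2}Z$ have the same first two moments. Their third absolute moments are at most $C\beta^3$, because $\tr R_t\le\beta^2$. Taylor's formula gives $|Eu(S_t,\Xi_t)-Eu(S_{t-1},\Xi_{t-1})|\le C\beta^3/\epsilon$. Sum over $t$.
\end{proof}

\section*{Appendix B: Proofs of Theorems and Propositions}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

We use two standard consequences of predictable stopping (Lenglart's inequality). A sum of nonnegative adapted terms is $O_p(\tau_n)$ if the sum of their conditional means is $O_p(\tau_n)$. A martingale is $o_p(1)$ if the sum of its conditional variances is $o_p(1)$. Note also that Assumption~\ref{as1}(a) implies, for large $n$, that $n^{-1/2}\le\delta^2$ and $\sqrt{\ell/n}\le\delta$.

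\begin{lem}\label{pilot}
Under Assumption~\ref{as1} the following statements hold under $P$.
\begin{itemize}
\item[(a)] With probability tending to one, $\sum_th^2(\bar f_t,f_t^0)\le3\ell/2$, both $\theta^*$ and $\hat\theta$ lie in $\cC_n$, and $\sum_{s\le t}h_s^2(\theta)\le8\ell$ whenever $\theta\in\cC_t$.
\item[(b)] $n^{-1}\sum_t\|\bar f_t-f_t^0\|_1=O_p(\delta)$.
\item[(c)] With $k_n$ restricted to $\cR$,
\[
\Big\|\frac1n\sum_t\int a_ta_t'\bar f_t-\Sigma\Big\|+\Big|\frac1n\sum_t\int a_tg_t\bar f_t-k_n\Big|=O_p(N^2\delta).
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) This is the usual likelihood ratio argument; see Zhang (2006). Since $\int(\bar f_tf_t^0)^{1/2}=1-h^2(\bar f_t,f_t^0)/2$, the product
\[
\prod_t\{\bar f_t(Y_t)/f_t^0(Y_t)\}^{1/2}\exp\{h^2(\bar f_t,f_t^0)/2\}
\]
has mean at most one. The Bayesian predictive densities multiply to the average likelihood, so $\prod_t\bar f_t(Y_t)\ge\frac14e^{-\ell}\prod_tf_t^{\theta^*}(Y_t)$ for $n\ge2$. Put $\nu_t=\{f_t^{\theta^*}(Y_t)/f_t^0(Y_t)\}^{1/2}-1$. Markov's inequality gives
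\[
\sum_th^2(\bar f_t,f_t^0)\le\ell-2\sum_t\log(1+\nu_t)+O_p(1).
\]
Now $E(\nu_t\mid\Omega_t)=-h_t^2(\theta^*)/2$ and $E(\nu_t^2\mid\Omega_t)\le h_t^2(\theta^*)$. Hence $\sum\nu_t$ and $\sum\nu_t^2$ are $o_p(1)$, and so is $\sum\log(1+\nu_t)$. As $\ell\to\infty$, the first claim follows. The triangle inequality then gives $D_n(\hat\theta)\le D_n(\theta^*)\le2\ell$, and also the last claim.

(b) This follows from (a) and the Cauchy--Schwarz inequality.

(c) For $x\in[0,1]$ the sets $\{\bar F_t\le x\}$ and $\{F_t^0\le x\}$ are nested. Their probabilities under $f_t^0$ differ by at most $\|\bar f_t-f_t^0\|_1$. So the set $E_t$ of points $y$ at which their indicators differ for some $x\in\{1/J,\ldots,1\}$ has $f_t^0$-probability at most $J\|\bar f_t-f_t^0\|_1$. By (b), these probabilities sum to $O_p(nN\delta)$, and the number of $t$ with $Y_t\in E_t$ is of the same order.

For $r\in\cR$, $a(r;u)$ depends on $u$ only through such indicators. In both averages we may therefore replace $(\bar f_t,\bar F_t,\bar U_{t-j})$ by $(f_t^0,F_t^0,U_{t-j})$, at a cost of $O_p(N^2\delta)$. The second average becomes $k_n$. Apart from $p-1$ terms, the first becomes an average of $(p-1)$-dependent matrices with mean $\Sigma$ and norm at most $p^2N$. It is within $O_p(N/\sqrt n)$ of $\Sigma$.
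\end{proof}

\begin{proof}[Proof of Theorems \ref{null} and \ref{power}]
Theorem~\ref{null} is the case $g=0$, $\zeta=0$ of Theorem~\ref{power}, so we work under $Q$. We have $E_P(dQ/dP)^2\le e^{G^2}$. Thus $Q$ is contiguous to $P$, and all statements in probability carry over from $P$. By (\ref{tune}) and Lemma~\ref{pilot}(a), Lemma~\ref{path} applies with probability tending to one.

Put $\Delta_t=n^{-1/2}\{b_t(Y_t)-\int b_tq_t\}$. From (\ref{T}),
\begin{align}
T_n={}&\Big[\sum_t\Delta_t+(\Sigma-B_n)_+^{1/2}Z\Big]+\frac1n\sum_t\int b_tg_tf_t^0\notag\\
&+\frac1{\sqrt n}\sum_t\int b_t(f_t^0-f_t^{\theta^*})+\frac{m_n(\theta^*)-m_n(\hat\theta)}{\sqrt n}.\label{dec}
\end{align}

\emph{1. The estimation effect.} The third term has norm at most $4M\{\sum_th_t^2(\theta^*)\}^{1/2}=O_p(N^3\sqrt\delta)$. By (\ref{key}), the fourth has norm at most $CN/M$. Both are $o_p(1)$.

\emph{2. The drift.} By Lemma~\ref{pilot}(b), we may replace $f_t^0$ by $\bar f_t$ in the second term, at a cost of $O_p(M\delta)$. Where $\kappa_t<1$ we have $|c_t|>M\ge|a_t|$ and $\kappa_t|c_t|=M$. Hence, for all $y$,
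\[
|b_t-(a_t-c_t)|\le2\kappa_t|c_t|^2/M .
\]
By (\ref{key}), replacing $b_t$ by $a_t-c_t$ costs at most $CN/M$. The part with $a_t$ is $k_n+o_p(1)$ by Lemma~\ref{pilot}(c). It remains to bound
\[
\Big|\frac1n\sum_t\int c_tg_t\bar f_t\Big|\le\frac M{2\sqrt n}\sum_i\Big\|\sum_\theta\sum_t\Lambda_t^{-1}\pi_t^i(\theta)\xi_t(\theta)\Big\|_{\rm op},
\]
where $\|\cdot\|_{\rm op}$ is the operator norm.

Write $\xi=(\xi-\zeta)+\zeta$. We have $h_t^2(\theta)\le2d_t(\theta)+2h^2(\bar f_t,f_t^0)$. By (\ref{key}) and Lemma~\ref{pilot}(a), $\xi-\zeta$ therefore contributes at most $CMN\ell/\sqrt n\le CN^4\delta$.

For $\zeta$, note that $\pi_t^i(\theta)$ vanishes once $\theta$ has left $\cC_t$. Until then $|\sum_{s\le t}\zeta_s(\theta)|\le z_n$, by Lemma~\ref{pilot}(a). Summation by parts in $t$, for each $\theta$, bounds the contribution of $\zeta$ by
\[
\frac{Mz_n}{2\sqrt n}\sum_i\Big\{1+\sum_{t<n}\|\pi_{t+1}^i-\pi_t^i\|_1+\sum_{t<n}\|\Lambda_{t+1}^{-1}-\Lambda_t^{-1}\|\Big\}.
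\]
By (\ref{var}) and Assumption~\ref{as2} this is $O_p(N^{10}\ell^{-1/2}+N^{16}\ell^{-2})$, which is $o_p(1)$ because $1/\ell\le\delta$. So the second term of (\ref{dec}) is $k_n+o_p(1)$ in Euclidean norm.

\emph{3. The Gaussian part.} Let $R_t$ and $R$ be as in Lemma~\ref{clt}, and put $\epsilon=N^{-2}$. By Lemma~\ref{pilot}(b),
\[
\|R-B_n\|\le\frac{12M^2}n\sum_t\|q_t-\bar f_t\|_1=O_p(N^6\delta)=o_p(\epsilon).
\]
A covariance matrix is dominated by the matrix of second moments, so
\[
B_n\preceq\frac1n\sum_t\int a_ta_t'\bar f_t+X_n .
\]
By (\ref{key}), $\|(X_n)_+\|\le CN^{-5/2}=o(\epsilon)$. Together with Lemma~\ref{pilot}(c), this shows that with probability tending to one
\begin{equation}\label{cov}
\|R-B_n\|\le\epsilon/2,\qquad B_n\preceq\Sigma+(\epsilon/2)I_N,\qquad R\preceq\Sigma+\epsilon I_N .
\end{equation}

Multiply $\Delta_t$ by the $\Omega_t$-measurable indicator of $\{\sum_{s\le t}R_s\preceq\Sigma+\epsilon I_N\}$. This changes nothing on the event (\ref{cov}). Lemma~\ref{clt} applies to the modified sequence, with $\Xi=\Sigma+2\epsilon I_N$ and $\beta=4M/\sqrt n$. Its error bound is $CN^{11}/\sqrt n\to0$.

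On the event (\ref{cov}), $\|(\Xi-R)-(\Sigma-B_n)_+\|_{\rm op}\le3\epsilon$. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$. Hence
\[
|(\Xi-R)^{1/2}Z-(\Sigma-B_n)_+^{1/2}Z|+|\Xi^{1/2}Z-\Sigma^{1/2}Z|=O_p(\sqrt{N\epsilon})=o_p(1).
\]
Combining the three parts, the bounded Lipschitz distance on $\R^N$ between the laws of $T_n-k_n$ and $\Sigma^{1/2}Z$ tends to zero.

\emph{4. The processes.} Extending a vector to a step function is $1$-Lipschitz from the Euclidean norm to the supremum norm. The vector $\Sigma^{1/2}Z$ has the law of $V_{p\infty}$ restricted to $\cR$, and the step extension of this restriction converges uniformly to $V_{p\infty}$. If $\mathbb F_n$ is the empirical distribution function of the $U_t$, then
\[
|k_n(r)-k_n(s)|\le C\sum_j\{|r_j-s_j|+|\mathbb F_n(r_j)-\mathbb F_n(s_j)|\}+C/n .
\]
By the Glivenko--Cantelli theorem and contiguity, $k_n$ is asymptotically equicontinuous. It therefore differs from its step version by $o_p(1)$, and $\tilde V_{pn}-k_n\Rightarrow V_{p\infty}$.

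Under $P$, splitting the times modulo $p$ writes $V_{pn}$ as a weighted sum of $p$ empirical processes of iid vectors. So $V_{pn}$ is asymptotically equicontinuous under $P$, and hence under $Q$. By (\ref{mart}), $V_{pn}-k_n$ is a $Q$-martingale up to $O(n^{-1/2})$. Its increments are $O(n^{-1/2})$, and its summed conditional covariances tend to $\Sigma$ in probability. The martingale central limit theorem gives $V_{pn}-k_n\Rightarrow V_{p\infty}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The regressors are those of the feedback code of Schalkwijk and Kailath (1966). Put
\[
\rho^2=1+c/\sqrt n,\qquad x_t=(\rho^2-1)^{1/2}\rho^{t-1},\qquad \tau_t=\sum_{s\le t}x_s\rho^{-2s}Y_s .
\]
With standard normal errors, consider
\[
Y_t=\theta_1x_t-\theta_2x_t\tau_{t-1}+\varepsilon_t,\qquad\theta\in[-n,n]\times\{0,1\}.
\]
Two normal densities with unit variance and means $\mu$ apart have $h^2=2(1-e^{-\mu^2/8})\le\mu^2/4$.

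(a) We have $\sum_tx_t^2\le\rho^{2n}$, so a grid of mesh $\rho^{-n}/n$ for $\theta_1$ is fine enough. The logarithm of the size of the resulting $\Theta_n$ is at most $c\sqrt n/2+O(\log n)$.

(b) Let $g_0(y)=c(y^2-1)/2$. Given $\epsilon>0$, choose a bounded even $g$ with $\int g\varphi=0$ and $\int(g-g_0)^2\varphi\le\epsilon^2$. The function $\mu\mapsto Eg(\varepsilon_t+\mu)$ is bounded, smooth and even, and it vanishes at zero. Its absolute value is thus at most $C\min(1,\mu^2)$. This gives $|\xi_t(\theta)|\le Ch_t^2(\theta)$ at $\theta_0=0$.

(c) Let $\theta_2=1$ and let $\theta_1$ be standard normal. We claim that, given $Y_1,\ldots,Y_t$, the variable $\theta_1$ is normal with mean $\tau_t$ and variance $\rho^{-2t}$. This is true for $t=0$. If it holds for $t-1$, then $Y_t=x_t(\theta_1-\tau_{t-1})+\varepsilon_t$ is conditionally normal with mean zero and variance $\rho^2$. The posterior precision becomes $\rho^{2t-2}+x_t^2=\rho^{2t}$, and the posterior mean becomes $\tau_t$. This proves the claim, and shows that under this mixture the $Y_t$ are iid normal with mean zero and variance $\rho^2$.

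Suppose that $\tilde V_{pn}$ has both properties. Let $r=(\Phi(-1),1,\ldots,1)$ and $A_n=\{\tilde V_{pn}(r)>0\}$. By the first property, the probability of $A_n$ tends to $1/2$ uniformly over the null. Since $|\theta_1|\le n$ with probability tending to one, it also tends to $1/2$ for iid normal data with variance $\rho^2$.

The Hellinger distance between this normal density and $\varphi(1+g/\sqrt n)$, multiplied by $\sqrt n$, tends to $\frac12\{\int(g-g_0)^2\varphi\}^{1/2}\le\epsilon/2$. That product bounds the total variation distance between the two sample laws. Hence $\limsup Q(A_n)\le1/2+\epsilon/2$.

On the other hand, $k_n(r)=\int_{-\infty}^{-1}g\varphi\ge c\varphi(1)/2-\epsilon$, and $V_{p\infty}(r)$ has variance at most $1/4$. For small $\epsilon$ the second property gives $\lim Q(A_n)\ge\Phi(c\varphi(1)-2\epsilon)$. The two bounds contradict each other once $\epsilon$ is small enough in terms of $c$.
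\end{proof}

\begin{proof}[Proof of Proposition \ref{break}]
Keep $x_t=1$ for $t\le n/2$. Given the first half of the sample, let $\phi_0$ be the rejection probability when $x_t=0$ afterwards. It does not depend on $\theta$. Let $\phi_1$ be the rejection probability when $x_t=1$ afterwards and the coefficient there is $-u/\sqrt n$.

Take the null value $\theta=-u/\sqrt n$. Consider the rule that continues with $x_t=1$ exactly when $\phi_1>\phi_0$, and the opposite rule. They show that $E\max(\phi_0,\phi_1)$ and $E\min(\phi_0,\phi_1)$ both tend to $\alpha$. Hence $\phi_1-\phi_0\to0$ in probability.

By contiguity this remains true when the first half is generated with coefficient $u/\sqrt n$. Under that law $E\phi_1$ is the power in question, while $E\phi_0$ is a null rejection probability and tends to $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{param}]
Let $\tau=(ne^{\lambda_n})^{-1/\gamma}$, and let $\Theta_n$ be a maximal $\tau$-separated subset of $\{\theta\in\Theta:|\theta|\le e^{\lambda_n}\}$. Then $\log|\Theta_n|\le L\log(3e^{\lambda_n}/\tau)\le C\lambda_n=:\ell$. The point $\theta^*$ nearest to $\theta_0$ has $\sum_th_t^2(\theta^*)\le1/n$ with probability tending to one. Take $\delta=\max(1/\ell,\ell/\sqrt n)$.
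\end{proof}

\begin{proof}[Proof of Proposition \ref{orth}]
In (a) and (c) put $\chi(x)=E\psi(\varepsilon_t+x)$. This function is bounded, has a bounded second derivative and vanishes at zero. For a normal shift by $x$, $h^2$ is of exact order $\min(1,x^2)$.

(a) Here $\chi'(0)=0$, so $|\xi_t(\theta)|=|\omega_t\chi(\mu_t(\theta)-\mu_t(\theta_0))|\le Ch_t^2(\theta)$. Take $\zeta=0$.

(b) Take $\zeta=\xi$, and let $t_0$ be a finite random time after which the three bounds hold. For $t<t_0$ the partial sums are at most $Gt_0$. For $t\ge t_0$ the constraint in the definition of $z_n$ gives $|\theta-\theta_0|^2\le8\ell/(ct)$. Therefore
\[
\Big|\sum_{s\le t}\xi_s(\theta)\Big|\le Ct^{1-\epsilon}|\theta-\theta_0|+CGt|\theta-\theta_0|^2\le C(\sqrt\ell\,n^{1/2-\epsilon}+\ell)=o(\sqrt n/\ell^2).
\]

(c) Take $\zeta_t=\xi_t=\omega(\varepsilon_{t-1})\chi((\theta-1)Y_{t-1})$. Almost surely, for large $t$,
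\[
\#\{s<t:|Y_s|>t^{0.4}\}\ge t/2,\qquad\sum_{s<t}Y_s^2\le t^{2.1},\qquad\Big|\sum_{s<t}\omega(\varepsilon_s)Y_s\Big|\le t^{1.1}.
\]
Each bound follows from the Borel--Cantelli lemma along powers of two. For the first two, use Markov's inequality with $E\#\{s<t:|Y_s|\le t^{0.4}\}=O(t^{0.9})$ and $E\sum_{s<t}Y_s^2=O(t^2)$. For the third, the sum differs by $O(t)$ from the martingale $\sum\omega(\varepsilon_s)Y_{s-1}$, which has variance $O(t^2)$, and Doob's inequality applies.

For large $n$ and $t\ge n^{1/4}$, the first bound and the constraint in the definition of $z_n$ give $(\theta-1)^2\le C\ell t^{-1.8}$. Expanding $\chi$ at zero,
\[
\Big|\sum_{s\le t}\xi_s(\theta)\Big|\le C\{|\theta-1|t^{1.1}+(\theta-1)^2t^{2.1}\}\le C\ell n^{0.3}.
\]
For $t<n^{1/4}$ the sum is at most $Gn^{1/4}$. Both bounds are $o(\sqrt n/\ell^2)$.
\end{proof}

\end{document}
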